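# The distributed biased min-consensus protocol under white noise: a critical feedback gain and its small-gain characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed biased min-consensus protocol (DBMC) computes distances to a set of sources, and without noise it can be accelerated at will by raising its feedback gain. This paper asks how large the common gain may be when the nodes' measurements carry independent white noises of intensity $\sigma$. We consider connected undirected graphs with positive weights whose non-source nodes, at least three in number, induce a connected subgraph. We prove that there is a finite critical gain. Below it the state errors have bounded exponential moments. Above it every non-source state tends to $-\infty$ at a linear rate. The main result determines the critical gain of every such graph up to an absolute constant factor. The criterion is a small-gain test on a cascade of matrices, one for each decade of edge weights, together with a condition on pairs of edges. For unit weights and bounded degrees, we also show that the best deterministic gain schedule needs time of order $\sigma^2d$ to bring the mean state of a node at distance $d\ge12$ within $d/4$ of its target, uniformly over initial errors in $[0,d]$.

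**Index Terms:** Biased min-consensus, shortest path problem, measurement noise, small gain theorems, pre-specified finite time control.

## I. Introduction

In DBMC, introduced by Zhang and Li [1], each node steers its state toward the smallest sum of a neighbor's state and the weight of the connecting edge. The states converge to the distances from the sources, whatever their initial values. The only design parameter is the feedback gain $\eta$.

Regional exponential stability of DBMC was proved in [2]. Mo and Wang [3] obtained convergence within a pre-specified time by means of large time-varying gains, and [4] extends this to generalized Bellman–Ford dynamics. Robustness has been studied for the discrete-time protocol [5], for its asynchronous version [6], and for the pre-specified time protocol with early termination [7]. These robustness results concern bounded perturbations that keep all weights positive. For such perturbations, [3] uses a small gain theorem to prove input-to-state stability when $\eta$ lies below a graph-dependent ceiling, and reports simulations suggesting that the ceiling is conservative. Indeed, in that setting a change of $\eta$ only rescales time.

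This leaves a natural question: *does DBMC ever have a true ceiling on its gain, and which features of the graph determine it?* We answer it for white measurement noise. If every node listened to one fixed true parent, the closed loop would be linear and would have bounded variance at every gain. The minimum, however, favors the neighbors whose errors happen to be negative. This bias grows with the gain and eventually outweighs the edge weights.

The closest earlier work concerns unbiased max-consensus, which is known to drift under additive noise [8]. The drift rate was studied in [9] by subadditivity and bounded in terms of the spectral radius of the graph. There is no threshold in that model, since no weights oppose the drift. Deciding stability by the sign of a growth rate is classical for stochastic max-plus systems [10], and Section III adapts that idea. Phase transitions of linear consensus under multiplicative noise appear in [11], and the sensitivity of prescribed-time controllers to noise is discussed in [12]. Section IV draws on Talagrand's majorizing measure method [13] and its interpretation through codes [14]. We know of no earlier result on a critical gain for DBMC. The contributions are as follows.

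- We prove that DBMC has a sharp critical gain (Theorem 1). We give a matrix test that is necessary and sufficient for stability up to a constant factor in the gain (Theorem 2). The factor does not depend on the size, the degrees or the weights of the graph.
- For unit weights we give explicit constants (Theorem 3). We also show that under noise the settling time can no longer be assigned freely through a gain schedule (Theorem 4).

Section II states the model. Sections III and IV establish and characterize the critical gain. Section V treats unit weights, Section VI gives examples, and Section VII concludes. The longer proofs are in the Appendix.

## II. Preliminary knowledge

Let $G=(V,E)$ be a finite simple undirected graph with weights $w_{ij}=w_{ji}>0$, neighbor sets $\mathcal N(i)$ and a nonempty source set $S$. Let $x_i^*$ be the distance from $i$ to $S$. A *true parent* of $i\notin S$ is a neighbor $j$ with $x_i^*=x_j^*+w_{ij}$. Let $H$ be the subgraph induced by $V\setminus S$. Its edge set is $E_0$ and its smallest weight is $w_{\min}$.

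**Assumption 1.** Both $G$ and $H$ are connected, $H$ has $n\ge3$ nodes, and the initial states are deterministic.

This assumption holds throughout. If $H$ is disconnected, its components evolve independently and can be treated one at a time.

Sources keep the state $0$. Every other node obeys
$$dx_i=-\eta\Big(x_i-\min_{j\in\mathcal N(i)}\{x_j+w_{ij}\}\Big)dt+\eta\sigma\,dB_i ,\tag{1}$$
where $\sigma>0$ and the $B_i$ are independent standard Brownian motions. Formally, (1) is the perturbed protocol of [3] with $w_{ij}(t)=w_{ij}+\sigma\dot B_i(t)$. Each node has one noisy sensor, and the noise passes through the gain.

Taking $\eta t$ as the time variable gives
$$dx_i=\Big(\min_{j\in\mathcal N(i)}\{x_j+w_{ij}\}-x_i\Big)dt+\theta\,dB_i,\qquad\theta=\sigma\sqrt\eta.\tag{2}$$
The *source-free system* is (2) with each minimum restricted to neighbors in $H$. Its solution from the zero state is denoted by $y(t)$.

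Subtracting $\theta B$ turns either system into a cooperative Lipschitz ordinary differential equation. The comparison principle therefore holds for each noise path. We use three consequences.

- Raising the initial states, or removing neighbors from a minimum, raises the solution.
- The solution is concave in $(x(0),\theta)$, because a convex combination of solutions is a subsolution.
- The source-free system commutes with adding a common constant to all states. Hence it does not increase the $\ell_\infty$ distance between two solutions.

We also use the following standard facts [15], [16].

**(G1)** (Sudakov–Fernique.) If two separable Gaussian processes have equal means and $\operatorname{Var}(X_s-X_t)\le\operatorname{Var}(Y_s-Y_t)$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.

**(G2)** Let $F$ be an $L$-Lipschitz function of a standard Gaussian vector, or of a Brownian path in the Cameron–Martin norm. Then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2L^2/2}$ for all real $\lambda$. This applies to the supremum of a bounded Gaussian process with variances at most $L^2$.

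**(G3)** The expected maximum $\mu_k$ of $k$ independent standard normal variables satisfies $\mu_k\ge c_0\sqrt{\log k}$ for an absolute $c_0>0$, and $\mu_k\sim\sqrt{2\log k}$.

The letters $c,C$ denote positive absolute constants. A term $O(1)$ may depend on the graph, the parameters and the initial states, but not on time or on the walk under discussion. The spectral radius is denoted by $\rho(\cdot)$.

## III. The critical feedback gain

Once all states are far below zero, no node listens to a source. Stability is thus decided by the direction in which the source-free system moves.

**Lemma 1.** *There is a finite concave function $v$ on $[0,\infty)$, with $v(0)\ge w_{\min}$, such that $\mathbb E\min_iy_i(t)$ and $\mathbb E\max_iy_i(t)$ both equal $v(\theta)t+O(1)$. Moreover, for $\theta,t,u>0$,*
$$\mathbb P\big(|y_i(t)-v(\theta)t|>u+O(1)\big)\le2e^{-u^2/(2\theta^2t)}.\tag{3}$$

Define $\theta_c=\sup\{\theta:v(\theta)>0\}$ and the *critical gain* $\eta_c=\theta_c^2/\sigma^2$. It is positive by concavity, and Theorem 2 will show that it is finite. Concavity also shows that $v$ is positive below $\theta_c$, zero at $\theta_c$ and negative above it.

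**Theorem 1.** *Suppose Assumption 1 holds and consider (1). For all initial states and all $i\notin S$:*

1. *if $\eta<\eta_c$, then $\sup_t\mathbb E\exp(\epsilon|x_i(t)-x_i^*|)<\infty$ for some $\epsilon>0$;*
2. *if $\eta=\eta_c$, then $\mathbb Ex_i(t)\to-\infty$;*
3. *if $\eta>\eta_c$, then $x_i(t)/t\to\eta\,v(\sigma\sqrt\eta)<0$ almost surely.*

**Remark 1.** The critical gain depends only on $H$ and $\sigma$. Even joining every node directly to a source does not raise it.

## IV. Small gain based analysis

The analysis takes place on edges rather than nodes. For $e=\{i,j\}\in E_0$ put $s_e=y_i+y_j+w_e$ and $W_e=B_i+B_j$. The drift of $y_i$ is $\min_{f\ni i}s_f-2y_i$. Adding the equations of the two endpoints gives the closed system
$$ds_e=\Big(2w_e-\sum_{i\in e}\big(s_e-\min_{f\ni i}s_f\big)\Big)dt+\theta\,dW_e,\qquad s_e(0)=w_e.\tag{4}$$
An isolated edge thus rises at the mean rate $2w_e$, whatever the noise. It makes occasional downward excursions of size about $\theta^2/w_e$. Instability occurs when the edges pass these excursions to one another efficiently enough. Since the size of an excursion depends on the weight, we use a separate gain matrix for each scale of weights.

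Two distinct edges are *adjacent* if they share a node. A *walk* is a sequence of edges of $H$ in which consecutive edges are adjacent. Let $D(e,f)$ be the least total weight of a walk from $e$ to $f$, both ends included. Let $a_0$ be the largest weight in $H$. For a parameter $q>0$, put
$$a_\ell=10^{-\ell}a_0,\qquad r_\ell=q/a_\ell,\qquad E_\ell=\{e\in E_0:w_e\le a_\ell\}.$$
Let $K$ be the last index with $E_K\ne\emptyset$.

**Definition 1.** The *gain matrix* $\Gamma_\ell$ is a symmetric matrix indexed by $E_\ell$, with zero diagonal. Set
$$\Gamma_0(e,f)=2\exp\big(-(w_e+w_f)/r_0\big)$$
for adjacent edges, and $\Gamma_0(e,f)=0$ otherwise. If $\ell<K$ and $\rho(\Gamma_\ell)<1/2$, partition $\Gamma=\Gamma_\ell$ according to $P=E_{\ell+1}$ and $Q=E_\ell\setminus E_{\ell+1}$, and set
$$\Sigma_\ell=\Gamma_{PP}+\Gamma_{PQ}(I-\Gamma_{QQ})^{-1}\Gamma_{QP},\qquad\Gamma_{\ell+1}(e,f)=2\,\Sigma_\ell(e,f)^{1/10}\quad(e\ne f).\tag{5}$$

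For a sequence $\omega$ in $E_\ell$, let $\Gamma_\ell(\omega)$ be the product of the entries of $\Gamma_\ell$ along $\omega$. Then $\Sigma_\ell(e,f)$ is the sum of $\Gamma_\ell(\omega)$ over the sequences from $e$ to $f$ whose intermediate terms lie in $Q$.

**Definition 2.** The number $q$ is *admissible* if
$$\rho(\Gamma_\ell)<1/2\quad\text{for }\ell=0,\dots,K,\tag{6}$$
$$q\log(2w_e/w_f)\le w_eD(e,f)\quad\text{whenever }e\ne f\text{ and }w_f\le w_e.\tag{7}$$
The supremum of the admissible numbers is denoted by $q^*$.

The entries of the gain matrices are nondecreasing in $q$ and vanish as $q\to0$. Hence the admissible numbers form an interval and $0<q^*<\infty$. One test takes $O((K+1)|E_0|^3)$ real operations, so $q^*$ can be found by bisection.

### A. Sufficiency of the small gain condition

Fix a lightest edge $o$, and let $\gamma=(e_0,\dots,e_N)$ be a walk with $e_0=e_N=o$. Put $w(\gamma)=\sum_{k=1}^Nw_{e_k}$. The *trace* $\omega_\ell=(g_0,\dots,g_{n_\ell})$ of $\gamma$ is obtained by deleting the edges outside $E_\ell$ and then merging consecutive repetitions. Put
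$$b_\ell=\sum_{k=0}^{n_\ell}\log(a_\ell/w_{g_k}).$$
The first lemma says that the weight of a walk pays for describing its traces at all scales at once.

**Lemma 2.** *If $q$ is admissible, there are functions $L_\ell\ge0$ on the traces of level $\ell$, with $\sum_\omega e^{-L_\ell(\omega)}\le1$, such that every walk $\gamma$ from $o$ to $o$ satisfies*
$$\sum_{\ell=0}^Kr_\ell\big(L_\ell(\omega_\ell)+n_\ell+b_\ell\big)\le Cw(\gamma)+O(1).$$

A *timed walk* is such a walk together with times $0=t_0\le t_1\le\dots\le t_{N+1}=T$. Write $\gamma(t)=e_k$ on $[t_k,t_{k+1})$ and
$$X(\gamma)=\sum_k\big(W_{e_k}(t_{k+1})-W_{e_k}(t_k)\big).$$

**Lemma 3.** *For every $e\in E_0$ and $T>0$,*
$$s_e(T)\ge\inf_\gamma\Big\{\tfrac12w(\gamma)+\int_0^Tw_{\gamma(t)}dt+\theta X(\gamma)\Big\}-O(1).$$

*Proof.* Start at $(e,t)$ with $t=T$. Let $t'\le t$ be the latest time at which $s_e\ge s_f+w_e/2$ for some adjacent $f$. On $(t',t]$ the drift in (4) is at least $w_e$, so
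$$s_e(t)\ge s_f(t')+w_e/2+w_e(t-t')+\theta\big(W_e(t)-W_e(t')\big).$$
Continue from $(f,t')$. If no such time exists, integrate back to $0$ and stop.

The procedure terminates. Otherwise its times would converge to some $t^*$, and by continuity every sufficiently late move would strictly decrease $s_\cdot(t^*)$. This is impossible on a finite edge set. Finally, join both ends of the resulting walk to $o$ by walks of zero duration and weight $O(1)$. ∎

A chaining argument combines these two lemmas.

**Lemma 4.** *There is an absolute $c>0$ such that $v(c\sqrt q)>0$ for every admissible $q$.*

### B. Necessity of the small gain condition

For the converse we use a discrete-time problem. Let $\xi_{k,e}$, for $k\ge1$ and $e\in E_0$, be independent standard normal variables. Put $\vartheta=\Theta\sqrt q$, where $\Theta$ is an absolute constant fixed in Lemma 6.

In a *lazy walk* $(e_0,\dots,e_N)$, consecutive edges are equal or adjacent. Its cost is $\sum_{k=1}^N(w_{e_k}-\vartheta\xi_{k,e_k})$. A *plan* is a random lazy walk of bounded length, from a given edge, that does not look beyond its own end. Precisely, the event that it equals a given lazy walk of length $N$ is determined by the $\xi_{k,e}$ with $k\le N$. The expected cost of a plan $\pi$ is $J(\pi)$. The noise after the end of a plan is independent of the past. Hence plans can be concatenated, and their expected costs add.

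**Lemma 5.** *Let $F\subseteq E_0$ be nonempty and let $\varphi:F\to\mathbb R$. Suppose that from each $e\in F$ there is a plan $\pi$, ending at a random edge $f\in F$, with $J(\pi)+\mathbb E\varphi(f)<\varphi(e)$. Then $v(34\vartheta)<0$.*

We build such plans scale by scale. To account for their durations, define
$$\alpha_\ell(e)=\min\{a_\ell,10w_e\},\qquad\chi_\ell(\pi)=\mathbb E\sum_{k=1}^N\max\{\alpha_\ell(e_{k-1}),\alpha_\ell(e_k)\}.$$
An *$\ell$-leg* is a plan between two given distinct edges whose intermediate edges lie outside $E_\ell$, and which depends only on the noise of edges outside $E_\ell$.

Put $A=101$. For a constant $A_1$, let $\mathsf P(\ell)$ be the following statement: whenever $\Gamma_\ell(e,f)>0$, there is an $\ell$-leg $\pi$ from $e$ to $f$ with
$$J(\pi)+10\chi_\ell(\pi)\le r_\ell\Big(A\log\frac2{\Gamma_\ell(e,f)}+A_1\Big).\tag{8}$$

**Lemma 6.** *There are positive absolute constants $A_1,A_2,\Theta$, with $A_2+A\log4<8A_1$ and $\Theta>10/c_0$, for which the following holds. Assume $\mathsf P(\ell)$. Let $e\in E_\ell$ and $F\subseteq E_\ell\setminus\{e\}$, and let $u>0$ on $F\cup\{e\}$ satisfy*
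$$\sum_{f\in F}\Gamma_\ell(e,f)u(f)\ge u(e)/2.$$
*Put $\varphi=-Ar_\ell\log u$. For both $F'=F$ and $F'=F\cup\{e\}$ there is a plan $\pi$ from $e$ to a random $f\in F'$ with*
$$J(\pi)+\chi_\ell(\pi)+\mathbb E\varphi(f)-\varphi(e)\le\begin{cases}(A_1+A_2)r_\ell,&F'=F,\\-r_\ell,&F'=F\cup\{e\}.\end{cases}\tag{9}$$
*The plan follows at most one $\ell$-leg and then waits at $f$. Among the edges of $E_\ell$, it depends only on the noise of those in $F'$.*

**Lemma 7.** *With these constants, $\mathsf P(\ell)$ holds whenever $\Gamma_\ell$ is defined.*

We can now characterize the critical gain.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every graph satisfying Assumption 1,*
$$c\,q^*\le\sigma^2\eta_c\le C\,q^*.$$

*Proof.* The lower bound follows from Lemma 4. For the upper bound it suffices to verify the hypothesis of Lemma 5 for every $q$ that is not admissible, since then $\theta_c<34\Theta\sqrt q$.

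Suppose (6) fails, first at level $\ell$. Let $u$ be a nonnegative Perron eigenvector of $\Gamma_\ell$. By Lemma 7, Lemma 6 applies at every edge in the support of $u$. The second case of (9) gives the hypothesis of Lemma 5 on that support.

Suppose instead that (7) fails for the pair $e,f$. Put $D=D(e,f)$, $m=\lceil D/w_e\rceil$ and $k=\lceil2w_e/w_f\rceil$. For $j=1,\dots,k$, consider the following lazy walk. It waits $(j-1)m$ steps at $f$, follows a fixed minimal walk to $e$, and occupies $e$ for $m$ steps. It then returns the same way and waits $(k-j)m$ steps at $f$.

These $k$ lazy walks have the same length and occupy $e$ in disjoint time windows. Each has total weight at most $2D+mw_e+kmw_f\le10D$. Choose the one whose window has the largest sum of $\xi_{\cdot,e}$. This is a plan from $f$ to $f$. Since $q\log k>w_eD$, (G3) gives
$$J\le10D-\vartheta\sqrt m\,\mu_k\le10D-c_0\Theta D<0.$$
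Thus Lemma 5 applies with $F=\{f\}$. ∎

If logarithmic factors can be tolerated, the test reduces to a closed formula.

**Corollary 1.** *Let $q_0=\min_{e\ne f}\max\{w_e,w_f\}D(e,f)$. Then*
$$\frac{q_0}{(K+1)\log(20|E_0|)}\le q^*\le\frac{q_0}{\log2}.$$

*Proof.* The upper bound follows from (7). Let $q$ equal the left-hand side. Then (7) holds because $w_e/w_f\le10^{K+1}$.

Put $\lambda_\ell=1-\ell/(K+1)$. We show by induction that $\Gamma_\ell(e,f)\le2e^{-\lambda_\ell D(e,f)/r_\ell}$, which is clear for $\ell=0$. Distinct edges of $E_\ell$ have $D(e,f)/r_\ell\ge q_0/q$, so the bound implies
$$\Gamma_\ell(e,f)\le(10|E_0|)^{-1}e^{-\lambda_{\ell+1}D(e,f)/r_\ell}.$$
This gives $\rho(\Gamma_\ell)\le1/10$. By the triangle inequality for $D$, it also gives $\Sigma_\ell(e,f)\le e^{-\lambda_{\ell+1}D(e,f)/r_\ell}$, which completes the induction. ∎

## V. Unit weights and pre-specified finite time control

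In this section all weights equal $1$, so DBMC counts hops. The first lemma holds for (2) and for the source-free system.

**Lemma 8.** *Suppose each minimum ranges over at most $\Delta\ge2$ neighbors. Then $\underline x(t)\le\mathbb Ex(t)\le\bar x(t)$. Here $\bar x$ and $\underline x$ are the noise-free solutions from the same initial states, with all weights equal to $1$ and to $1-\theta\sqrt{2\log\Delta}$, respectively.*

The complete bipartite graph can be solved exactly. Let its sides $P,Q$ have $k$ and $l$ nodes, and let $d\zeta_i=-\zeta_i\,dt+\theta\,dB_i$ with $\zeta_i(0)=0$. Then $y_i=z_P+\zeta_i$ on $P$ and $y_i=z_Q+\zeta_i$ on $Q$, where
$$\dot z_P=z_Q-z_P+1+\min_Q\zeta_i,\qquad\dot z_Q=z_P-z_Q+1+\min_P\zeta_i.\tag{10}$$
Adding these equations and using $\operatorname{Var}\zeta_i(t)\to\theta^2/2$ gives
$$v(\theta)=1-\frac{\theta(\mu_k+\mu_l)}{2\sqrt2},\qquad\sigma^2\eta_c=\frac8{(\mu_k+\mu_l)^2}.\tag{11}$$

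**Theorem 3.** *Suppose Assumption 1 holds, all weights equal $1$, and $H$ has maximum degree $\Delta$. Then*
$$\frac1{2\log\Delta}\le\sigma^2\eta_c\le\frac8{\mu_\Delta^2}.$$
*The upper bound is attained by the star and is asymptotic to $4/\log\Delta$.*

*Proof.* Lemma 8 gives $v(\theta)\ge1-\theta\sqrt{2\log\Delta}$. Conversely, $H$ contains a star with $\Delta$ leaves, and restricting the minima to that star raises the solution. Now apply (11) with $k=1$ and $l=\Delta$. ∎

A time-varying gain may exceed $\eta_c$ for a while, so one might hope that a good schedule still meets any deadline. The next theorem shows that it cannot.

**Definition 3.** A *schedule* is a deterministic, bounded, measurable gain $\eta:[0,T]\to[0,\infty)$, used by all nodes in (1). Let $i$ be a node with $x_i^*=d$. The schedule *settles* $i$ if $|\mathbb Ex_i(T)-d|\le d/4$ whenever $x_j^*\le x_j(0)\le x_j^*+d$ for all $j\notin S$.

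Schedules include the time base generator gain of [3]. They also include its pre-specified time gain, stopped at any instant before the singularity as in [7].

**Theorem 4.** *Suppose Assumption 1 holds, all weights equal $1$, $G$ has maximum degree $\Delta$, and $x_i^*=d\ge12$. Every schedule that settles $i$ has $T\ge c\sigma^2d$. A constant gain settles $i$ with $T=128\sigma^2d\log\Delta$.*

## VI. Examples

### A. Three nodes

Let $H$ be a path on three nodes with unit weights. Since $\mu_2=1/\sqrt\pi$, (11) gives $\eta_c=8\pi/\sigma^2$.

### B. Light edges

Let $H$ have bounded degree and unit weights, except for one edge of weight $\epsilon\le1$. Then (6) holds for all $q$ below a constant, and (7) shows that $\sigma^2\eta_c$ is of order $1/\log(2/\epsilon)$. If there are two edges $e,f$ of weight $\epsilon$, then $\sigma^2\eta_c\le C\epsilon D(e,f)$. One light edge is therefore almost harmless, whereas two nearby light edges are not. A robustness margin stated in terms of $w_{\min}$ cannot distinguish these cases.

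### C. Randomly deployed nodes

As in the simulations of [3], place the nodes independently and uniformly in a fixed rectangle. Use a fixed communication radius and Euclidean weights. We claim that $\sigma^2\eta_c=n^{-3/2+o(1)}$ in probability.

With high probability Assumption 1 holds and $w_{\min}\ge n^{-2}$, so $K=O(\log n)$. By Theorem 2 and Corollary 1 it suffices to estimate $q_0$. Fix a small $\epsilon>0$.

Cut the rectangle into about $n^{3/2-2\epsilon}$ congruent cells of diameter $O(n^{-3/4+\epsilon})$. By the second moment method, some cell contains three nodes with high probability. Hence $q_0=O(n^{-3/2+2\epsilon})$.

Conversely, suppose $q_0\le q=n^{-3/2-\epsilon}$. Then for some dyadic $a\le2\sqrt q$ there are two edges of length at most $a$ within distance $2q/a$. The expected number of such pairs is $O(n^3a^4+n^4a^2q^2)$, the two terms counting adjacent and disjoint pairs. Summing over $a$ gives $O(n^3q^2+n^4q^3)\to0$, which proves the claim.

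## VII. Conclusions

Under white measurement noise, DBMC has a true ceiling on its feedback gain. A multiscale small gain condition locates this ceiling within an absolute constant factor on every graph satisfying Assumption 1. For unit weights and bounded degrees, the shortest settling time achievable by a gain schedule is of order $\sigma^2d$.

The constants in Theorem 2 have not been optimized. Its proof uses symmetric weights, a common gain and independent noises of equal intensity. Directed graphs, node-dependent gains and protocols that clip their states are not covered.

## Appendix

**Proof of Lemma 1.** The first estimates apply both to (2) and to the source-free system. Let $M(t)$ and $m(t)$ be the largest and smallest non-source states, and put $\Omega=M-m$. Let $\bar w$ be the largest weight of $G$.

On $[k,k+1]$, let $d\zeta_i=-\zeta_i\,dt+\theta\,dB_i$ with $\zeta_i(k)=0$, and put $\zeta_i=0$ at sources. Let $\bar\zeta$ be the maximum of $|\zeta_i|$ over all nodes and over this interval. The variables $R_k=\bar w+2\bar\zeta$ are identically distributed and sub-Gaussian.

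The process $z=x-\zeta$ satisfies $\dot z_i=\min_j\{z_j+w_{ij}+\zeta_j\}-z_i$. Hence
$$\psi_i=M(k)+(\bar w+\bar\zeta)(t-k)-z_i$$
satisfies $\dot\psi_i\ge\psi_j-\psi_i$ for every neighbor $j$ in $H$, and so $\psi\ge0$. Integrating along a path to a node that attains $m(k)$ gives $\psi_i(k+1)\ge p\Omega(k)$, where $p=e^{-1}/n!$. Thus, for $t\in[k,k+1]$,
$$M(t)\le M(k)+R_k,\qquad M(k+1)\le M(k)-p\Omega(k)+R_k.\tag{12}$$
Comparison from below gives
$$m(t)\ge\min\{m(k),0\}-R_k.\tag{13}$$
In the source-free system, $\min\{m(k),0\}$ can be replaced by $m(k)$.

For $y$, therefore, $\Omega(k+1)\le(1-p)\Omega(k)+2R_k$, and $\mathbb E\Omega(k)=O(1)$. By comparison and independence of increments, $\mathbb EM(k)$ is subadditive and $\mathbb Em(k)$ is superadditive. Fekete's lemma yields a finite $v$ with $\mathbb Em(k)\le vk\le\mathbb EM(k)$. This proves the estimates of the means at integer times, and (12)–(13) extend them to all times.

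Concavity of $v$ is inherited from $y$. For $\theta=0$, the function $w_{\min}t$ is a subsolution, so $v(0)\ge w_{\min}$. Finally, replacing $B$ by $B+h$ changes $y_i(t)$ by at most $\theta\int_0^t|\dot h|_\infty\le\theta\sqrt t\,\|\dot h\|_{L^2}$, by comparison. Now (G2) gives (3). ∎

**Proof of Theorem 1.** We work with (2). Restricting each minimum to one true parent bounds $x$ above by a stable linear Gaussian system. So $M(t)_+$ is sub-Gaussian uniformly in $t$. By (12)–(13),
$$\Omega(k+1)\le(1-p)\Omega(k)+2R_k+M(k)_+.$$
Hence $\Omega(k)$ is also uniformly sub-Gaussian. Comparison further gives $x_i(t)\le M(0)+y_i(t)$.

*Case $v>0$.* Fix an integer $t$. Let $s$ be the last time in $[0,t]$ with $M(s)\ge-\bar w$, or $0$ if there is none. Put $k=\lceil s\rceil$. On $(k,t]$ no minimum is attained at a source. Therefore
$$m(t)\ge m(k)+\min_iy_i^{(k)}(t),$$
where $y^{(k)}$ is the source-free solution started from zero at time $k$.

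If $k\ge1$, then (12) gives $M(k-1)\ge-2R_{k-1}$. By (13), $m(k)\ge-U_k$ with $U_k=\Omega(k-1)+3R_{k-1}$. Put $U_0=|m(0)|$. The $U_k$ are uniformly sub-Gaussian. A union bound over the values of $k$, together with (3), gives constants $\kappa,\kappa'>0$ independent of $t$ such that, for all large $u$,
$$\mathbb P(m(t)<-u)\le O(1)\sum_{j\ge0}e^{-\kappa(u+vj)^2/(j+1)}\le O(1)e^{-\kappa'u}.$$
By (13), a bound of the same form holds at all times. This proves 1).

*Case $v=0$.* Let $\bar B$ be the average of the $B_i$. The process $y-\theta\bar B\mathbf 1$ is driven by $B-\bar B\mathbf 1$, so it is independent of $\bar B$. Its mean is $O(1)$. Conditional Jensen's inequality gives
$$\mathbb E\min\{x_i(t),0\}\le\mathbb E\min\{\theta\bar B(t)+O(1),0\}\to-\infty.$$
Since $\mathbb Ex_i(t)_+$ is bounded, 2) follows.

*Case $v<0$.* By (3), (12), (13) and the Borel–Cantelli lemma, $y_i(t)/t\to v$ almost surely. So $M(t)\to-\infty$, and eventually $x$ solves the source-free system. From then on $|x-y|_\infty$ does not increase. Returning to the original time proves 3). ∎

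**Proof of Lemma 2.** *Step 1: the functions $L_\ell$.* Put $\Lambda_\ell=-\log\Gamma_\ell(\omega_\ell)$, which is finite by induction on $\ell$. Set $\omega_{K+1}=(o)$ and $\Lambda_{K+1}=n_{K+1}=0$.

The trace $\omega_\ell$ determines $\omega_{\ell+1}$. Given $\omega_{\ell+1}=(g_0,\dots,g_{n_{\ell+1}})$, the sequence $\omega_\ell$ splits into a closed piece at each $g_k$ and a connecting piece from each $g_{k-1}$ to $g_k$. The possible closed pieces at $g$ have total $\Gamma_\ell$-weight at most $\sum_j\Gamma_\ell^j(g,g)\le2$, by (6). The possible connecting pieces have total weight
$$\Sigma_\ell(g_{k-1},g_k)=2^{-10}\Gamma_{\ell+1}(g_{k-1},g_k)^{10}.$$
Consequently, the quantity
$$I_\ell=\Lambda_\ell-10\Lambda_{\ell+1}-(9n_{\ell+1}-1)\log2$$
satisfies $\sum e^{-I_\ell}\le1$, where the sum is over all $\omega_\ell$ with a given $\omega_{\ell+1}$. In particular $I_\ell\ge0$. The function $L_\ell=\sum_{k=\ell}^KI_k$ depends only on $\omega_\ell$ and satisfies $\sum e^{-L_\ell}\le1$.

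We have $r_{\ell+1}=10r_\ell$ and $r_0\Lambda_0=2w(\gamma)-r_0n_0\log2$. Telescoping, and using $0.9\log2>1/2$, gives
$$\sum_\ell r_\ell(I_\ell+n_\ell/2)\le2w(\gamma)+O(1).$$
Since $\sum r_\ell L_\ell\le\frac{10}9\sum r_\ell I_\ell$, we obtain
$$\sum_\ell r_\ell(L_\ell+n_\ell)\le4w(\gamma)+O(1).\tag{14}$$

*Step 2: the terms $b_\ell$.* Assign each entry of each trace to the last of the visits merged into it. The final visits of $\gamma$ to the various edges contribute $O(1)$ to $\sum r_\ell b_\ell$.

Consider any other visit $k$, to the edge $g=e_k$. Let $k'$ be the next visit to $g$, and let $f$ be a lightest edge visited strictly between $k$ and $k'$. Put $z=\max\{w_f,w_g\}$. Visit $k$ receives an entry of $\omega_\ell$ exactly when $a_\ell\ge z$. If $\ell^*$ is the last such level, then $a_{\ell^*}<10z$, and the visit contributes
$$\sum_{\ell\le\ell^*}r_\ell\log\frac{a_\ell}{w_g}\le3r_{\ell^*}+\frac{10}9\,\frac qz\log\frac z{w_g}.$$
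The first terms add up to at most $3\sum r_\ell n_\ell$. The second term vanishes unless $w_f>w_g$. In that case it is at most $\frac{10}9D(f,g)$ by (7), and we call $(k,k')$ an *excursion*.

All edges inside an excursion are strictly heavier than its base $g$. So an excursion that starts inside another also ends inside it. Delete from the interior of each excursion the interiors of the excursions nested in it. The remaining index sets are pairwise disjoint.

After repetitions are merged, the set remaining in $(k,k')$ is a walk that starts next to $g$. It still visits $f$, because a lightest edge cannot lie inside a nested excursion. Its weight is thus at least $D(f,g)-w_g\ge D(f,g)/2$. The second terms therefore add up to at most $\frac{20}9w(\gamma)$. Together with (14), this proves the lemma. ∎

**Proof of Lemma 4.** For a timed walk $\gamma$, let $\gamma_\ell(t)$ be the last edge of $E_\ell$ visited by time $t$, and let $\gamma_{K+1}\equiv o$. Then $\gamma_\ell$ is a timing of $\omega_\ell$, and
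$$X(\gamma)=W_o(T)+\sum_{\ell=0}^KY_\ell,\qquad Y_\ell=X(\gamma_\ell)-X(\gamma_{\ell+1}).$$
Put $Q_\ell=q^{-1}\int_0^Tw_{\gamma_\ell(t)}^2dt$. If $a_\ell\ge w_{\gamma(t)}$, then $\gamma_\ell(t)=\gamma(t)$. In all cases $w_{\gamma_\ell(t)}\le a_\ell$. Summing two geometric series gives
$$\sum_\ell r_\ell Q_\ell=\int_0^T\sum_\ell\frac{w_{\gamma_\ell(t)}^2}{a_\ell}\,dt\le3\int_0^Tw_{\gamma(t)}dt.\tag{15}$$

Fix $\ell$, measure time in units of $\tau=q/a_\ell^2$, and put $\tilde Y=-Y_\ell/\sqrt\tau$. Write $\nu=n_\ell$. Let $\gamma_\ell$ occupy $g_k$ on $[t_k,t_{k+1})$ for $k=0,\dots,\nu$, and define
$$\epsilon_k=(w_{g_k}/a_\ell)^2,\qquad m_k=\lfloor t_{k+1}\rfloor-\lfloor t_k\rfloor,\qquad Q'=\sum_k\epsilon_km_k.$$
Then $Q'\le Q_\ell+\nu+1$. Call $(\omega_\ell,m_0,\dots,m_\nu)$ the *type* of $\gamma$.

The variable $\tilde Y$ is a Wiener integral. On $[t_k,t_{k+1})$ its integrand is the difference of the indicator vectors of two edges, both determined by $\omega_\ell$ and $k$. This integrand has norm at most $2$ and vanishes unless $\epsilon_k>1/100$. Hence
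$$\operatorname{Var}\tilde Y\le400(Q'+\nu+1).$$
For two timings of the same type, the variance of the difference is at most $16\sum_{k=1}^\nu|t_k-t_k'|$. Compare with $4\sum_k\beta_k(t_k-\lfloor t_k\rfloor)$, where the $\beta_k$ are independent Brownian motions. By (G1), the supremum $\tilde Y^*$ over a type has mean at most $4\nu$. By (G2),
$$\mathbb Ee^{\tilde Y^*}\le\exp\big(200Q'+204(\nu+1)\big).$$

Let $Z_\ell$ be the supremum over all types of $\tilde Y^*-201Q'-205(\nu+1)-2b_\ell-L_\ell$. We have $e^{-2b_\ell}=\prod_k\epsilon_k$, and $\epsilon\sum_{m\ge0}e^{-\epsilon m}\le2$ for $0<\epsilon\le1$. Therefore
$$\mathbb Ee^{Z_\ell}\le\sum_{\omega_\ell}e^{-L_\ell}\prod_{k=0}^\nu\Big(e^{-1}\epsilon_k\sum_{m\ge0}e^{-\epsilon_km}\Big)\le1.$$
Thus $\mathbb E(Z_\ell)_+\le1$, and every timed walk satisfies
$$\tilde Y\le(Z_\ell)_++406(L_\ell+n_\ell+b_\ell+Q_\ell+1).$$

Now take $\theta=c\sqrt q$, so that $\theta\sqrt\tau=cr_\ell$. Sum over $\ell$ and use Lemma 2 and (15). For a small enough absolute $c$, all timed walks satisfy
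$$-\theta X(\gamma)\le\tfrac12w(\gamma)+\tfrac12\int_0^Tw_{\gamma(t)}dt+Z,$$
where $Z$ does not depend on $\gamma$ and $\mathbb EZ=O(1)$. Lemma 3 gives $\mathbb Es_e(T)\ge w_{\min}T/2-O(1)$. By Lemma 1, $v\ge w_{\min}/4$. ∎

**Proof of Lemma 5.** Let $Z_N$ be the least cost of a lazy walk of length $N$. Concatenating $k$ of the given plans produces a plan of length at most $\kappa k$ and expected cost at most $-\epsilon k+O(1)$, for some $\kappa,\epsilon>0$. By (G2),
$$\mathbb E\min_{N\le\kappa k}Z_N\ge\min_{N\le\kappa k}\mathbb EZ_N-O(\sqrt{k\log k}).$$
Hence $\inf_N\mathbb EZ_N=-\infty$. By Lemma 1 it remains to prove, for $\theta=34\vartheta$, that
$$\mathbb E\min_es_e(16N)\le a_0+34\,\mathbb EZ_N.\tag{16}$$

Fix a lazy walk $\gamma=(e_1,\dots,e_N)$. Put $T=16N$ and give $e_k$ the time slot $[16(k-1),16k)$. Let $f_0,f_1,\dots$ be $\gamma$ with repetitions merged. A *follower*, independent of the noise, starts at $f_0$. Whenever the slot edge changes, one move is requested. The follower serves the requests in order, with independent exponential service times of mean $1$.

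Let $p_j(t)$ be the probability that exactly $j$ moves are complete at time $t$. Let $\iota_j(t)\in\{0,1\}$ indicate that move $j+1$ has been requested. Then $\dot p_j=\iota_{j-1}p_{j-1}-\iota_jp_j$. By (4), the drift of $s_{f_j}$ at time $t$ is at most
$$2w_{f_j}+\iota_j(T-t)(s_{f_{j+1}}-s_{f_j}).$$
In the differential of $\sum_jp_j(T-t)s_{f_j}(t)$, the terms containing $\iota$ cancel. Also, the expected time spent in stage $j$ exceeds the total length of its slots by at most $1$. Integrating gives
$$s_{e_1}(T)\le a_0+34\sum_kw_{e_k}+\theta G_\gamma,\qquad G_\gamma=\sum_j\int_0^Tp_j(T-t)\,dW_{f_j}(t).\tag{17}$$

Suppose the follower is behind at a given time in the second half of a slot. Its busy period began $j\ge0$ slots earlier, so a sum of $j+1$ service times exceeds $16j+8$. By a Chernoff bound, this has probability at most $\sum_{j\ge0}2^{j+1}e^{-8j-4}<0.04$.

Now let $\gamma$ and $\gamma'$ differ in slot $k$, and choose a node in $e_k\setminus e_k'$. The coefficients of its Brownian motion in $G_\gamma$ and $G_{\gamma'}$ differ by at least $0.9$ on an interval of length $8$. Hence
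$$\operatorname{Var}(G_\gamma-G_{\gamma'})\ge2\,|\{k:e_k\ne e_k'\}|=\operatorname{Var}\sum_k(\xi_{k,e_k}-\xi_{k,e_k'}).$$
Minimizing (17) over $\gamma$ and applying (G1) proves (16). ∎

**Proof of Lemma 6.** Drop the index $\ell$, and put $\tau=r/a$ and $p_f=\Gamma(e,f)u(f)/u(e)$. For $p_f>0$, let $\pi_f$ be the leg given by (8). Let $h_f$ be its expected number of intermediate edges, and put $\chi_f=\chi(\pi_f)$.

We have $\sum p_f\ge1/2$ and $\sum_{j\ge1}1/(j(j+1))=1$. So for some $j\ge1$, the edges with $(j-1)\tau\le h_f<j\tau$ have total $p$-mass at least $1/(2j(j+1))$. Sort these edges by decreasing $p_f$ and apply the same argument. This yields a set $U$ of $k\ge1$ of them, each with $p_f\ge1/(8j^2k^2)$. For $f\in U$,
$$J(\pi_f)+10\chi_f+\varphi(f)-\varphi(e)\le r\big(A\log(16j^2k^2)+A_1\big),\tag{18}$$
$$\chi_f\ge(j-1)r+\max\{\alpha(e),\alpha(f)\}.\tag{19}$$
Here (19) holds because $\alpha=a$ on every intermediate edge.

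Let $U'=U$ if $F'=F$, and let $U'=U\cup\{e\}$ otherwise. Put $t_0=\lceil2j\tau\rceil$ and $m=\lceil\tau\log(k+1)\rceil$. Choose the edge $f\in U'$ with the largest sum of $\xi_{t,f}$ over the window $t_0<t\le t_0+m$. Follow $\pi_f$, or stay in place if $f=e$. Then wait until step $t_0+m$, if that step has not yet passed. This is a plan of the required form. The choice of $f$ is uniform and independent of the noise outside $E_\ell$.

*Noise collected on $E_\ell$.* Condition on the choice of $f$ and on the noise outside $E_\ell$. Then $\xi_{t,f}$ has mean $\mu_{|U'|}/\sqrt m\ge0$ inside the window, and mean zero outside it. By Markov's inequality, the plan occupies $f$ throughout the window with probability at least $1/2$. This noise therefore lowers the expected cost by at least
$$\tfrac12\vartheta\sqrt m\,\mu_{|U'|}\ge\tfrac12c_0\Theta r\log|U'|.$$

*Waiting.* Apart from noise, a waiting step at $g\in E_\ell$ adds $w_g+\alpha(g)\le2\alpha(g)$ to $J+\chi$. There are at most $\tau(2j+\log(k+1))+2$ such steps. By (19), for any $f\in U$, waiting at $f$ or at $e$ adds at most
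$$4\chi_f+r\big(4+2\log(k+1)\big).$$

*Summation.* Average over the choice, charging the wait at $e$ to one member of $U$. The left side of (18) contains $10\chi_f$. Of this, the leg uses $\chi_f$ and waiting uses at most $8\chi_f$. The remaining $\chi_f\ge(j-1)r$ absorbs the term $2Ar\log j$, up to an absolute multiple of $r$. Hence the left side of (9) is at most
$$r\Big(A_1+A_2(1+\log k)-\tfrac12c_0\Theta\log|U'|\Big),$$
where $A_2$ is absolute and does not depend on $A_1$ or $\Theta$.

Choose $A_1>(A_2+A\log4)/8$. Since $|U'|=k$ in the first case and $|U'|=k+1\ge2$ in the second, a sufficiently large absolute $\Theta$ gives both cases of (9). ∎

**Proof of Lemma 7.** For $\ell=0$, the single step from $e$ to $f$ has $J+10\chi_0\le101(w_e+w_f)$. This gives (8).

Assume $\mathsf P(\ell)$, and let $\Gamma_{\ell+1}(g,h)>0$. Put $Q=E_\ell\setminus E_{\ell+1}$. For $e\in Q\cup\{g\}$, let $u(e)$ be the total $\Gamma_\ell$-weight of the sequences from $e$ to $h$ with intermediate terms in $Q$. It is finite because $\rho(\Gamma_\ell)<1/2$. With $F=\{f\in Q:u(f)>0\}$,
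$$u(e)=\Gamma_\ell(e,h)+\sum_{f\in F}\Gamma_\ell(e,f)u(f),\qquad u(g)=\Sigma_\ell(g,h).$$
On $F\cup\{g\}$ put $\varphi=-Ar_\ell\log u$ and
$$\Psi(e)=\inf_\pi\{J(\pi)+10\chi_{\ell+1}(\pi)\}-\varphi(e),$$
where $\pi$ ranges over the $(\ell+1)$-legs from $e$ to $h$. Concatenating $\ell$-legs shows that $\Psi<\infty$. The value $-\infty$ is allowed.

We always have $\chi_{\ell+1}\le\chi_\ell$. Moreover, $10\chi_{\ell+1}=\chi_\ell$ for a plan in which every step has an end outside $E_{\ell+1}$.

If $\Gamma_\ell(e,h)\ge u(e)/2$, the direct leg gives $\Psi(e)\le(A\log4+A_1)r_\ell$.

Otherwise Lemma 6 applies with the set $F\setminus\{e\}$. Use its second plan if $e\in F$, and its first plan if $e=g$. Every step of that plan has an end outside $E_{\ell+1}$. Following it by nearly optimal legs to $h$ yields an $(\ell+1)$-leg. Therefore
$$\Psi(e)\le\max_F\Psi-r_\ell\quad\text{if }e\in F,\qquad\Psi(e)\le\max_F\Psi+(A_1+A_2)r_\ell\quad\text{if }e=g.$$

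The first of these inequalities cannot hold at a finite maximum of $\Psi$ on $F$. Hence $\max_F\Psi\le(A\log4+A_1)r_\ell$. In all cases,
$$\Psi(g)\le(2A_1+A_2+A\log4)r_\ell<A_1r_{\ell+1}.$$
By (5), $\varphi(g)=Ar_{\ell+1}\log(2/\Gamma_{\ell+1}(g,h))$. This proves $\mathsf P(\ell+1)$. ∎

**Proof of Lemma 8.** By Jensen's inequality, $\mathbb Ex$ is a subsolution of the noise-free system. This gives the upper bound, also for time-varying $\theta$.

For the lower bound put $\beta=\sqrt{2\log\Delta}/\theta$ and $m_i=\mathbb Ee^{-\beta x_i}$. The states have Gaussian tails on bounded time intervals, so Itô's formula gives
$$\dot m_i=\mathbb E\Big[e^{-\beta x_i}\log\frac{\max_je^{-\beta(x_j+1)}}{e^{-\beta x_i}}\Big]+\frac{\beta^2\theta^2}2m_i.$$
By Jensen's inequality under the probability density $e^{-\beta x_i}/m_i$, the expectation is at most $m_i\log(\Delta e^{-\beta}\max_jm_j/m_i)$. So $z_i=-\beta^{-1}\log m_i$ satisfies
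$$\dot z_i\ge\min_jz_j+1-\theta\sqrt{2\log\Delta}-z_i.$$
Comparison and Jensen's inequality now give $\underline x_i\le z_i\le\mathbb Ex_i$. ∎

**Proof of Theorem 4.** Use the time variable $s=\int_0^t\eta$, and let $\tau$ be its final value. The protocol becomes (2) with a time-varying $\theta(s)$ satisfying
$$\int_0^\tau\theta(s)^{-2}ds\le T/\sigma^2.\tag{20}$$
Let $N_s$ be a Poisson variable of mean $s$, and put $\phi_j(s)=d\,\mathbb P(N_s<x_j^*)$. Then $\phi$ vanishes at the sources and satisfies $\dot\phi_j=\min_{k\in\mathcal N(j)}\phi_k-\phi_j$ elsewhere. The minimum is attained at every true parent.

*Upper bound.* Take $\eta=1/(32\sigma^2\log\Delta)$ and $\tau=4d$, which gives the stated $T$. Then $\theta\sqrt{2\log\Delta}=1/4$. Lemma 8 and comparison give
$$\tfrac34d\le\mathbb Ex_i(\tau)\le d+\phi_i(\tau).$$
The event $N_{4d}<d$ says that a sum of $d$ unit exponential variables exceeds $4d$. So $\phi_i(\tau)\le d/4$ by Markov's inequality.

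*Lower bound.* Let $\psi$ be the difference between the solutions with initial errors $d$ and $0$, driven by the same noise. It satisfies $\dot\psi_j\ge\min_{k\in\mathcal N(j)}\psi_k-\psi_j$. Hence $\psi_i(\tau)\ge\phi_i(\tau)\ge d-\tau$. If the schedule settles $i$, then $\mathbb E\psi_i(\tau)\le d/2$. It follows that $\tau\ge h:=d/2$.

Now start from $x^*$, so that $\mathbb Ex(\tau-h)\le x^*$. Let $j$ be a true parent of $i$, and let $k$ be a true parent of $j$. Neither is a source. During the last $h$ units of time, restrict the minima of these three nodes to the path $i,j,k$. Comparison, concavity in the initial state and independence of increments give
$$\mathbb Ex_i(\tau)\le d+\mathbb Ey_i(h),$$
where $y$ is the source-free solution on this path, with time counted from $\tau-h$.

Solving (10) with $P=\{i,k\}$ and $Q=\{j\}$ gives
$$\mathbb Ey_i(h)=h-\frac{\mu_2}2\int_0^h\big(1-e^{-2(h-s)}\big)\sqrt{\mathcal V(s)}\,ds,\qquad\mathcal V(s)=\int_0^se^{-2(s-u)}\theta(u)^2du.$$
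For $s\ge1$ we have $\sqrt{\mathcal V(s)}\ge e^{-1}\int_{s-1}^s\theta$. Hölder's inequality and (20) therefore give
$$\int_1^{h-1}\sqrt{\mathcal V(s)}\,ds\ge e^{-1}\int_1^{h-2}\theta\ge e^{-1}(h-3)^{3/2}\frac\sigma{\sqrt T}.$$
Since $h-3\ge d/4$, a schedule that settles $i$ must satisfy
$$\tfrac34d\le\mathbb Ex_i(\tau)\le\tfrac32d-c\,\sigma d^{3/2}/\sqrt T.$$
Hence $T\ge c'\sigma^2d$ for an absolute $c'>0$. ∎
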